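# Quadrangle Inequalities Without Monotonicity

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Knuth–Yao theorem solves an interval recurrence in $O(n^2)$ steps when its weights satisfy the quadrangle inequality and are monotone. We give a second criterion, which needs no monotonicity. If the quadrangle inequality holds *around a circle*, then the optimum for the whole interval can be found in $O(n^2)$ steps, even though the optimal division points may move backwards. Under this criterion, $\Omega(n^2)$ weights must be read in the worst case.

As a consequence, a maximum-weight triangulation of any convex polygon can be found in $O(n^2)$ time on the real RAM. The same holds when each length is replaced by a nondecreasing function of it, evaluated at unit cost.

We also show that the ordinary quadrangle inequality by itself leaves the recurrence at least as hard as finding a minimum-weight triangle in a graph with $\Theta(n)$ vertices.

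## 1. INTRODUCTION.

Many dynamic programs choose a division point in an interval and recurse on the two parts. Direct evaluation takes $O(n^3)$ steps. Knuth [9] reduced this to $O(n^2)$ for binary search trees. Yao [14] traced the saving to two properties of the weights: the quadrangle inequality, and monotonicity under inclusion of intervals. The same two properties underlie the later treatment by matrix searching [4]. Yao observed that her proof breaks down without monotonicity, and asked for further study of problems whose division points are not monotone.

The longest triangulation of a convex polygon is such a problem. Its weights satisfy the quadrangle inequality but need not be monotone. Wang, Chin and Yang [13] solved it in $O(n^2)$ time for polygons inscribed in a circle, and Qian and Wang [11] gave a linear-time approximation scheme. For general convex polygons, the only exact methods we know of are those for arbitrary weights. These are the cubic algorithm [8] and the reduction to $(\min,+)$ matrix products [12, 16], whose exponent was recently brought slightly below 3 [3].

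In this paper we study what remains of the speed-up when monotonicity is dropped. Section 2 gives a quadratic algorithm under a circular form of the quadrangle inequality. Sections 3 and 4 apply it and show that it is optimal when the weights are read from a table. Section 5 shows that the ordinary inequality is not enough, unless minimum-weight triangles can be found in quadratic time.

The closest precedent for our algorithm is the work on matrix chain products by Hu and Shing [6] and Yao [15], generalized by Le and Gusfield [10]. There the vertices carry numbers, and the argument rests on the single order in which those numbers place the vertices. We borrow the idea of a *bridge* from that work. In our setting each vertex ranks the others in its own way, and the main task is to show that bridges still suffice.

## 2. TRIANGULATIONS AND CIRCULAR QUADRANGLE INEQUALITIES.

We begin with the geometric problem.

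**Example 1.** Let $0,1,\dots,n$ be the vertices of a convex polygon, in order, and let $d(i,j)$ be the distance between $i$ and $j$. We want a triangulation of greatest total length.

Call any pair of vertices a *chord*. A chord is either a *side* of the polygon or a *diagonal*. Give each chord a weight $w(i,j)=w(j,i)$, and define

$$c(i,i+1)=0,\qquad c(i,j)=w(i,j)+\min_{i<k<j}\bigl(c(i,k)+c(k,j)\bigr)\quad\text{for } j\ge i+2. \tag{1}$$

This is the recurrence of [14], with the left index shifted by one. The *weight* of a triangulation is the sum of the weights of its diagonals. Thus $c(0,n)-w(0,n)$ is the least weight of a triangulation, and Example 1 is the case $w=-d$. We charge unit time for reading a weight and for an arithmetic operation or comparison.

The *quadrangle inequality (QI)* is

$$w(i,j)+w(i',j')\le w(i',j)+w(i,j')\qquad\text{for } i<i'<j<j'. \tag{2}$$

It compares the two diagonals of a quadrangle with one pair of opposite sides. The comparison with the other pair is

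$$w(i,j)+w(i',j')\le w(i,i')+w(j,j')\qquad\text{for } i<i'<j<j'. \tag{3}$$

We say that $w$ satisfies the *circular quadrangle inequality (CQI)* if both hold. Equivalently, $-w$ is a Kalmanson matrix [7].

We shall use only the following consequence of CQI. Whenever four distinct vertices $x,u,v,y$ occur in this order around the polygon, in either direction,

$$w(x,u)\le w(y,u)\ \Longrightarrow\ w(x,v)\le w(y,v). \tag{4}$$

Indeed, $xv$ and $uy$ cross, so CQI gives $w(x,v)-w(y,v)\le w(x,u)-w(y,u)$. Condition (4) is a circular form of total monotonicity [1]. It involves only the order of the weights.

**Theorem 1.** If $w$ satisfies CQI, or merely condition (4), then $c(0,n)$ and an optimal triangulation can be computed in time $O(n^2)$.

The hypothesis holds in Example 1. The diagonals of a convex quadrangle meet, so by the triangle inequality they are together at least as long as either pair of opposite sides.

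The proof cannot rely on monotone division points. Take $w(i,j)=a_i+a_j$ with $(a_0,\dots,a_4)=(2,3,2,3,0)$, which satisfies (2) and (3) with equality. The only optimal $k$ for $c(0,3)$ is 2, and the only optimal $k$ for $c(0,4)$ is 1.

Instead we list $O(n^2)$ triangles in advance and show that no others are needed. This takes three lemmas, in all of which $w$ satisfies (4).

The first lemma removes ties. Order the chords by weight. Among chords of equal weight, compare the larger endpoints first and then the smaller ones. Write $\prec$ for the resulting strict order.

**Lemma 2.1.** If $x,u,v,y$ occur in this order around the polygon, in either direction, then

$$xu\prec yu\ \Longrightarrow\ xv\prec yv. \tag{5}$$

**Proof.** There are two cases.

*Case A).* $w(x,u)<w(y,u)$. If $w(y,v)\le w(x,v)$, then (4) applied to $y,v,u,x$ would give $w(y,u)\le w(x,u)$. Hence $w(x,v)<w(y,v)$.

*Case B).* $w(x,u)=w(y,u)$. The tie was broken in favor of $xu$, so $x<y$. By (4) we have $w(x,v)\le w(y,v)$, and a tie here is again broken in favor of $xv$. ∎

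A triangulation $T'$ *improves* a different triangulation $T$ if there is a bijection $\varphi$ from the diagonals of $T$ to those of $T'$ with $\varphi(e)\preceq e$ for all $e$. Call $T$ *stable* if no triangulation improves it.

Improvement is transitive, and it strictly lowers the sum of the ranks of the diagonals in the order $\prec$. Every triangulation is therefore stable or is improved by a stable one. In particular, some optimal triangulation is stable.

**Lemma 2.2.** Let $xyz$ be a triangle of a stable triangulation $T$, labeled so that $xy\prec yz$ and $xz\prec yz$. Let $S$ be the set of vertices strictly between $y$ and $z$ on the arc that avoids $x$. Then

$$yz\prec xp\qquad\text{for every } p\in S.$$

**Proof.** Call $p\in S$ *high* if $yz\prec xp$. We first establish two facts.

*Fact A. For every $v\in S$, we have $xv\prec yv$ and $xv\prec zv$.*

Apply (5) to $x,z,v,y$, starting from $xz\prec yz$. Then apply it to $x,y,v,z$, starting from $xy\prec zy$.

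*Fact B. If $u\in S$ is high, then $xv\prec uv$ for every other $v\in S$.*

By symmetry, suppose that $v$ lies between $u$ and $z$. The labeling, the assumption on $u$, and Fact A give

$$xz\prec yz\prec xu\prec zu.$$

Thus $xz\prec uz$. Applying (5) to $x,z,v,u$ gives $xv\prec uv$.

Now suppose that some vertex of $S$ is not high. The triangles of $T$ on the far side of $yz$ from $x$ form a tree, rooted at the triangle adjacent to $yz$. Each has a *base*, which is its edge facing $x$, and an *apex* opposite the base. Every vertex of $S$ is the apex of exactly one of these triangles.

Choose a vertex $p$ that is not high and whose triangle is as close to the root as possible. Let $t_1,\dots,t_m$ be the path from the root to that triangle. Denote the bases along this path by $e_1=yz,e_2,\dots,e_m$, and the apexes by $q_1,\dots,q_m=p$. By the choice of $p$, the vertices $q_1,\dots,q_{m-1}$ are high.

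For $k<m$, the chord $e_{k+1}$ joins $q_k$ to one of $y,z,q_1,\dots,q_{k-1}$. Facts A and B therefore give

$$xq_k\prec e_{k+1}\qquad(1\le k<m). \tag{6}$$

Since $p$ is not high, we also have

$$xq_m\prec e_1. \tag{7}$$

The triangles $xyz,t_1,\dots,t_m$ together form a polygon with vertices $x,y,z,q_1,\dots,q_m$, triangulated by $e_1,\dots,e_m$. The neighbors of $x$ in this polygon are $y$ and $z$. We may thus replace $e_1,\dots,e_m$ by the fan $xq_1,\dots,xq_m$. By (6) and (7), the result improves $T$, a contradiction. ∎

Fix a vertex $x$, and list the other $n$ vertices in order around the polygon, starting just after $x$. A pair $y,z$ is a *bridge for $x$* if every vertex $p$ between them in this list satisfies $xy\prec xp$ and $xz\prec xp$. In particular, consecutive vertices of the list form a bridge. Let $\mathcal F$ be the set of triangles $xyz$ such that $y,z$ is a bridge for $x$.

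**Lemma 2.3.** Every triangle of a stable triangulation belongs to $\mathcal F$. The set $\mathcal F$ has at most $2n(n+1)$ members and can be listed in time $O(n^2)$.

**Proof.** Label a triangle of a stable triangulation as in Lemma 2.2. For every $p\in S$, both $xy$ and $xz$ precede $yz$, which precedes $xp$. So $y,z$ is a bridge for $x$.

For the count, fix $x$ and consider a pair with $xz\prec xy$. It is a bridge exactly when $z$ is the nearest vertex to $y$, on its side of $y$ in the list, whose chord to $x$ precedes $xy$. Each $y$ has at most one such vertex on each side. This gives at most $2n$ bridges for $x$. The usual stack scan for nearest smaller values, run once in each direction, finds them all in time $O(n)$. ∎

**Proof of Theorem 1.** List $\mathcal F$, and file each of its triangles $i<k<j$ under the pair $(i,j)$. Evaluate (1) in order of increasing $j-i$, allowing only the values of $k$ filed under $(i,j)$. An empty minimum is $+\infty$.

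Each triangle is examined once, so the time is $O(n^2)$. The computation finds the best triangulation all of whose triangles lie in $\mathcal F$. Some optimal triangulation is stable, and by Lemma 2.3 it is among those considered. ∎

## 3. LONGEST TRIANGULATIONS OF A CONVEX POLYGON.

The exchange in Lemma 2.2 improves the diagonals one for one. A single set $\mathcal F$ therefore serves many objectives.

**Theorem 2.** Let a convex polygon with $n+1$ vertices be given in a normed plane, and let $f$ be a nondecreasing function. If distances and values of $f$ can be evaluated at unit cost, then a triangulation maximizing $\sum_e f(d(e))$ can be found in time $O(n^2)$.

**Proof.** The triangle inequality shows, as before, that $w=-d$ satisfies CQI. Construct $\mathcal F$ for this $w$. If $T'$ improves $T$, then the diagonals of $T'$ can be matched with those of $T$ so that each is at least as long as its partner. Hence some stable triangulation maximizes $\sum_e f(d(e))$. Run the restricted recurrence on $\mathcal F$ with weights $-f(d(e))$. ∎

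**Corollary.** A maximum-weight Euclidean triangulation of a convex polygon can be found in time $O(n^2)$ on the real RAM with square roots.

Theorem 2 also covers the sum of squared lengths, the product of the lengths, and the number of diagonals longer than a given threshold. The weights $-f(d)$ need not satisfy any quadrangle inequality.

It would not be enough to try only $k=i+1$ and $k=j-1$ in (1). Take an equilateral triangle, and add a vertex just outside the midpoint of each edge. The three original edges are the longest diagonals of this hexagon. Its unique longest triangulation therefore contains a triangle bounded by three diagonals.

The next examples have no Euclidean structure.

**Example 2.** Let $0,\dots,n$ lie in order on the outer cycle of a plane graph with nonnegative edge lengths, and let $d$ be the table of their shortest-path distances. Paths joining interleaved pairs must meet, so $-d$ satisfies CQI. Given the table, Theorem 1 finds a maximal family of noncrossing pairs of greatest total distance in time $O(n^2)$.

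**Example 3.** We are given $n+1$ objects in cyclic order and arbitrary dissimilarities $\mu(e,e')\ge0$. We seek an unrooted binary tree with the objects as its leaves, in that order, which maximizes $\sum\mu(e,e')\operatorname{dist}(e,e')$.

Identify the objects with the sides of a polygon and the tree with the dual of a triangulation. Then $\operatorname{dist}(e,e')$ is 2 plus the number of diagonals separating $e$ from $e'$. Let $d(i,j)$ be the total dissimilarity of the pairs separated by $ij$. Two crossing chords separate any given pair at least as often as either pair of opposite sides of their quadrangle does. So $-d$ satisfies CQI. Prefix sums give all values of $d$ in time $O(n^2)$, and Theorem 1 then finds the tree.

Finally, (4) holds for $w(i,j)=\psi(a_i,a_j)$ whenever $\psi$ is symmetric and strictly increasing. In this special case all vertices rank the others alike, and we recover the bridges of [6, 10, 15].

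## 4. A MATCHING LOWER BOUND.

Suppose now that $w$ is accessible only by queries to individual entries.

**Theorem 3.** Every algorithm that computes $c(0,n)$ for all integer functions $w$ satisfying CQI makes $\Omega(n^2)$ queries in the worst case. This also holds for the expected number of queries of a randomized algorithm with error probability at most $1/3$.

**Proof.** Put $N=n+1\ge4$, and let

$$w_0(i,j)=-(j-i)\bigl(N-(j-i)\bigr)\qquad\text{for } i<j.$$

Suppose four vertices cut the boundary into successive arcs with $\ell_1,\ell_2,\ell_3,\ell_4$ sides. Then (2) and (3) hold with slacks $2\ell_1\ell_3$ and $2\ell_2\ell_4$. Lowering the weight of any one diagonal by 1 therefore preserves CQI.

For fixed $x$, the weights $w_0(x,\cdot)$ form a strictly convex sequence along the list for $x$. Its only bridges are thus consecutive pairs. By Lemma 2.3, every triangle of a stable triangulation contains a side of the polygon, so its dual tree is a path.

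In any triangulation whose dual is a path, the successive diagonals cut off $2,3,\dots,N-2$ sides. All such triangulations have the same weight, and hence all are optimal. They include the fans, so every diagonal belongs to an optimal triangulation.

Lowering any one diagonal by 1 consequently changes $c(0,n)$. On input $w_0$, the algorithm must query each of the $N(N-3)/2$ diagonals with probability at least $1/3$. ∎

## 5. THE QUADRANGLE INEQUALITY ALONE.

We now have two conditions that can be added to QI to obtain a quadratic algorithm: monotonicity, and inequality (3). We show that omitting both makes the problem as hard as a general problem on matrices.

Given $m\times m$ matrices $X_1,X_2,X_3$ with entries in $\{0,\dots,W\}$, where $m\ge2$ and $W\ge1$, the *minimum-weight triangle* problem asks for

$$\tau=\min_{x,y,z}\bigl(X_1(x,y)+X_2(y,z)+X_3(z,x)\bigr).$$

The best known running times for polynomially bounded $W$ are only slightly below $m^3$ (see [3]). Alman, Turok, Yu and Zhang [2] proved hardness results of this kind for triangulations with more general weights, which are not required to satisfy QI.

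**Theorem 4.** From $X_1,X_2,X_3$ one can construct, in time $O(m^2)$, a nonnegative integer function $w$ satisfying QI, with $n=8m+56$ and values at most $Wm^{O(1)}$, such that $\tau$ can be recovered from $c(0,n)$ in time $O(m^2)$.

Thus, for any $\gamma\ge2$, an $O(n^\gamma)$ algorithm for (1) under QI alone gives an $O(m^\gamma)$ algorithm for minimum-weight triangle.

Any matrix satisfies the quadrangle inequality after a large multiple of $xy$ is subtracted from its $(x,y)$ entry. The difficulty is to add this term back. We do so with a fan, in which one variable determines the weight of each chord and another determines the number of chords. Coarse weights will force the shape of the triangulation, and fine weights will carry the data.

Divide the vertices into consecutive blocks $V_0,\dots,V_{64}$. The eight blocks with indices

$$16,\ 18,\ 20,\ 22,\ 24,\ 26,\ 28,\ 32$$

are *large*. Each has $m$ vertices, labeled $1,\dots,m$ in order. Every other block is a single vertex, and we call the vertices of the odd blocks *hubs*. A chord from $V_s$ to $V_t$, with $s\le t$, has *span* $t-s$. Put $F=\{18,22,26\}$ and $K=n+1$.

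The coarse weight $B$ of a chord of span $L\ge3$ is $K^L$. A chord of span at most 2 has coarse weight 3, with the following exceptions for even $t$.

| Chord | $B$ if $t\notin F$ | $B$ if $t\in F$ |
|---|---|---|
| from $V_t$ to the hub $V_{t+1}$ | 0 | 1 |
| from the hub $V_{t-1}$ to $V_t$ | 0 | 3 |
| from $V_{t-2}$ to $V_t$ | 3 | 1 |

An interval $[s,t]$ is *aligned* if $t-s\ge2$ and it is obtained from $[0,64]$ by repeated halving. Choose a *representative* in each even block, and write $x_t$ for its label when $V_t$ is large. These choices determine a *regular* triangulation, as follows.

Its *main chords* join the representatives of $V_s$ and $V_t$ for all aligned $[s,t]$. Below each main chord $ij$ from $V_{t-2}$ to $V_t$, with hub $h$ in between, it contains these further chords, some of which may be sides:

* the chords from $h$ to $i$ and to all later vertices of $V_{t-2}$;
* if $t\notin F$, the chords from $h$ to $j$ and to all earlier vertices of $V_t$;
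* if $t\in F$, the chords from $i$ to all vertices of $V_t$ earlier than $j$.

**Lemma 5.1.** The function $B$ satisfies QI. The triangulations of least $B$-weight are exactly the regular ones.

**Proof.** Let $i<i'<j<j'$. If $i,i'$ share a block, or $j,j'$ share a block, then (2) is an equality. Otherwise the span $L$ of $ij'$ exceeds the spans of $ij$ and $i'j'$.

If $L\ge3$, the left side of (2) is at most $2K^{L-1}\le K^L$. If $L=2$, then $i',j$ share a large block and $i,j'$ are hubs. The right side is then 6, and the left side is at most 6. This proves QI.

Next let $[s,t]$ be aligned, with $i\in V_s$ and $j\in V_t$. We show by induction on $L=t-s$ that every $B$-optimal triangulation of the polygon $i,\dots,j$ has the regular shape.

*Case A).* $L=2$. Let $h$ be the hub. Suppose $V_s$ has $p$ vertices after $i$, and $V_t$ has $q$ vertices before $j$. A triangulation uses $p+q$ diagonals. Exactly $p$ possible diagonals join $h$ to $V_s$, and exactly $q$ join $h$ to $V_t$.

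If $t\notin F$, these $p+q$ diagonals have weight at most 1, and all others have weight 3. They form the unique optimum.

If $t\in F$, then $s\notin F$. The $p$ diagonals from $V_s$ to $h$ have weight 0, those from $V_s$ to $V_t$ have weight 1, and all others have weight 3. The total is at least $q$. Equality requires all $p$ diagonals of the first kind and $q$ of the second. Since $ih$ is then an edge of the triangulation, the latter must all start at $i$. This is the regular shape.

*Case B).* $L\ge4$. A triangulation of regular shape has fewer than $n$ diagonals, each of span at most $L/2$. Its weight is less than $K^{L/2+1}$. If the apex over $ij$ lies outside the middle block $V_{(s+t)/2}$, it creates a diagonal of span at least $L/2+1\ge3$, which alone weighs at least $K^{L/2+1}$. So the apex lies in the middle block, and induction applies to both halves.

It remains to see that all regular triangulations have the same $B$-weight. The weights of the main chords do not depend on the representatives. Among the other diagonals, each $V_t$ with $t\in F$ accounts for $(x_t-1)+(m-x_t)=m-1$ of weight 1. All the rest have weight 0. ∎

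We turn to the fine weights. Put $C=200W$ and $H=5Cm^2$. Let

$$\mathcal E=\{(18,20),(22,24),(26,28),(28,32),(16,32)\},$$

and write $s(r)=12+4r$ for $r=1,2,3$. The function we want to encode is

$$\Psi(x)=\sum_{r=1}^3\Bigl[100\,X_r(x_{s(r)},x_{s(r)+4})+C\,x_{s(r)}\bigl(x_{s(r)+2}-x_{s(r)+4}\bigr)\Bigr]+H\sum_{(s,t)\in\mathcal E}(x_s-x_t)^2. \tag{8}$$

If $x_s=x_t$ for all $(s,t)\in\mathcal E$, then

$$\Psi(x)=100\bigl(X_1(x_{16},x_{20})+X_2(x_{20},x_{24})+X_3(x_{24},x_{16})\bigr)\le300W.$$

Otherwise $\Psi(x)\ge H-3Cm^2>300W$. Therefore

$$\min_x\Psi(x)=100\,\tau. \tag{9}$$

**Lemma 5.2.** In time $O(m^2)$ one can construct an integer function $g$ satisfying QI, with $|g|\le Wm^{O(1)}$, such that the regular triangulation with representatives $x$ has $g$-weight

$$\Gamma+\Psi(x)-\varepsilon(x),\qquad 0\le\varepsilon(x)\le40,$$

where $\Gamma$ does not depend on $x$.

**Proof.** Call a term *unary* if it depends on at most one representative. We build $g$ as a sum of three parts.

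*Part 1).* To each $(s,t)\in\mathcal E$ attach the matrix $E(a,b)=-2Hab$. To each pair $(s(r),s(r)+4)$ attach $E(a,b)=100X_r(a,b)-Cab$. All eight pairs are aligned. For each of these matrices,

$$\mu(a,b)=E(a,b+1)+E(a+1,b)-E(a,b)-E(a+1,b+1)\ge0\qquad(1\le a,b<m).$$

We extend $E$ to all chords using the standard representation of Monge matrices by such differences (see [5]). Let $\widehat E(i,j)$ be the sum of $\mu(a,b)$ over all $a,b$ such that $[i,j]$ contains both vertex $a$ of $V_s$ and vertex $b+1$ of $V_t$.

The indicator that $[i,j]$ contains two fixed vertices satisfies QI, so $\widehat E$ does too. All its values can be computed by prefix sums in time $O(m^2)$.

On the main chord from $V_s$ to $V_t$, the sum telescopes to

$$E(x_s,x_t)-E(m,x_t)-E(x_s,1)+E(m,1).$$

Any other main chord on which $\widehat E$ is nonzero begins before $V_s$ or ends after $V_t$, so its contribution is unary.

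The remaining diagonals of a regular triangulation contribute nothing. They either have span 1 or join $V_{u-2}$ to $V_u$ with $u\in F$, and none of our eight pairs fits inside such a range. Thus $\widehat E$ contributes $E(x_s,x_t)$ plus unary terms. The first part of $g$ is the sum of the eight functions $\widehat E$.

*Part 2).* For $i<j$, add $\alpha(i)$ to $g(i,j)$. Here $\alpha(i)=Ca$ if $i$ is vertex $a$ of one of the blocks $V_{s(r)}$, and $\alpha(i)=0$ otherwise. A function of one endpoint satisfies (2) with equality.

The representative of $V_{s(r)}$ is the left endpoint of $x_{s(r)+2}-1$ fan diagonals into $V_{s(r)+2}$. The other diagonals starting in $V_{s(r)}$ are main chords or end at the next hub, and their total contribution depends only on $x_{s(r)}$. So this part contributes

$$\sum_{r=1}^3 C\,x_{s(r)}x_{s(r)+2}$$

plus unary terms.

Comparing with (8), the first two parts together contribute

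$$\text{constant}+\Psi(x)-\sum_t U_t(x_t),$$

where $t$ ranges over the large blocks. The integer functions $U_t$ are bounded by $Wm^{O(1)}$, and they can be tabulated in time $O(m^2)$ by collecting the unary terms above.

*Part 3).* For $i<j$, add $\beta_t(b)$ to $g(i,j)$ whenever $j$ is vertex $b$ of a large block $V_t$. This again satisfies (2) with equality. We choose $\beta_t$ so as to supply the missing term $U_t$.

Consider the diagonals whose right endpoint is in $V_t$. Between one and five main chords end at the representative. In addition, one diagonal ends at each of $2,\dots,x_t$ if $t\notin F$, and at each of $1,\dots,x_t-1$ if $t\in F$. Up to a constant, the contribution of $\beta_t$ is therefore

$$\sum_{b<x_t}\beta_t(b)+\kappa_t\,\beta_t(x_t) \tag{10}$$

for a fixed integer $\kappa_t$ with $1\le\kappa_t\le6$. Define successively, for $b=1,\dots,m$,

$$\beta_t(b)=\Bigl\lfloor\bigl(U_t(b)-S_{b-1}\bigr)/\kappa_t\Bigr\rfloor,\qquad S_b=S_{b-1}+\beta_t(b),\qquad S_0=0.$$

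Then (10) lies between $U_t(x_t)-5$ and $U_t(x_t)$. Each $S_b$ is within 1 of a convex combination of $S_{b-1}$ and $U_t(b)$, so $|S_b|\le\max|U_t|+m$. This bounds $\beta_t$ as required. The errors from the eight large blocks total at most 40. ∎

**Proof of Theorem 4.** Let $M=2n\max|g|+1$, and put

$$w=MB+g+\max|g|.$$

This function is nonnegative, satisfies QI, and has values at most $Wm^{O(1)}$.

All triangulations have the same number of diagonals, and their $g$-weights differ by less than $M$. Since $B$ is integral, Lemma 5.1 shows that every $w$-optimal triangulation is regular. By Lemma 5.2 and (9),

$$c(0,n)=\Gamma'+100\tau-\varepsilon,\qquad 0\le\varepsilon\le40,$$

where $\Gamma'$ collects the terms that do not depend on the representatives.

Now evaluate the regular triangulation in which every $x_t$ equals 1. Its weight, together with $w(0,n)$ and less $\Psi(1,\dots,1)$, equals $\Gamma'-\varepsilon'$ with $0\le\varepsilon'\le40$. Subtracting this from $c(0,n)$ gives $100\tau$ with an error of at most 40, and rounding recovers $\tau$. ∎

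## 6. CONCLUDING REMARKS.

Theorem 1 computes the optimum for the whole polygon. Unlike the theorem of [14], it does not produce every entry $c(i,j)$, because the restricted recurrence can overestimate entries that the final answer does not use. We do not know whether the full table can be computed in quadratic time under CQI. Also, Theorem 3 concerns queries to a table, and does not exclude a subquadratic algorithm for polygons given by coordinates.

We close with three observations on the hypotheses.

1. Given QI, inequality (3) amounts to only $n-2$ further conditions. It holds if and only if
$$w(0,j)-w(j,n)\ \text{ is nonincreasing for } 0<j<n.$$
Necessity is (3) at $0<j<j+1<n$. Conversely, for $i<i'<j<j'$,
$$w(i,j)-w(i,i')\le w(0,j)-w(0,i')\le w(j,n)-w(i',n)\le w(j,j')-w(i',j').$$
The outer steps use QI, and the middle step uses the stated condition. The resulting inequality is (3).

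2. Neither CQI nor Yao's criterion implies the other. For $i<j$, the function $j-i$ is monotone and satisfies QI, but violates (3). The function $i-j$ satisfies CQI but is not monotone.

3. Every function satisfying QI is a sum of one function of each kind. For large $\lambda$, write
$$w(i,j)=\bigl[w(i,j)+\lambda(j-i)\bigr]+\lambda(i-j).$$
By Theorem 4, any class of weights that contains both kinds and is closed under addition is therefore at least as hard as minimum-weight triangle.

## REFERENCES

[1] A. Aggarwal, M. Klawe, S. Moran, P. Shor and R. Wilber, *Geometric applications of a matrix-searching algorithm*, Algorithmica 2 (1987), 195–208.

[2] J. Alman, E. Turok, H. Yu and H. Zhang, *Tensor ranks and the fine-grained complexity of dynamic programming*, arXiv:2309.04683.

[3] J. Alman and V. Vassilevska Williams, *Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs*, arXiv:2610.06783.

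[4] W. Bein, M. Golin, L. Larmore and Y. Zhang, *The Knuth–Yao quadrangle-inequality speedup is a consequence of total monotonicity*, ACM Transactions on Algorithms 6 (2009).

[5] R. Burkard, B. Klinz and R. Rudolf, *Perspectives of Monge properties in optimization*, Discrete Applied Mathematics 70 (1996), 95–161.

[6] T. C. Hu and M. T. Shing, *Computation of matrix chain products*, Parts I and II, SIAM Journal on Computing 11 (1982), 362–373, and 13 (1984), 228–251.

[7] K. Kalmanson, *Edgeconvex circuits and the traveling salesman problem*, Canadian Journal of Mathematics 27 (1975), 1000–1010.

[8] G. T. Klincsek, *Minimal triangulations of polygonal domains*, Annals of Discrete Mathematics 9 (1980), 121–123.

[9] D. E. Knuth, *Optimum binary search trees*, Acta Informatica 1 (1971), 14–25.

[10] T. Le and D. Gusfield, *Matrix chain multiplication and polygon triangulation revisited and generalized*, arXiv:2104.01777.

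[11] J. Qian and C. A. Wang, *A linear-time approximation scheme for maximum weight triangulation of convex polygons*, Algorithmica 40 (2004), 161–172.

[12] L. G. Valiant, *General context-free recognition in less than cubic time*, Journal of Computer and System Sciences 10 (1975), 308–315.

[13] C. A. Wang, F. Y. Chin and B. T. Yang, *Maximum weight triangulation and graph drawing*, Information Processing Letters 70 (1999), 17–22.

[14] F. F. Yao, *Efficient dynamic programming using quadrangle inequalities*, Xerox PARC Report CSL-80-4; Proc. 12th ACM Symposium on Theory of Computing, 1980, 429–435.

[15] F. F. Yao, *Speed-up in dynamic programming*, SIAM Journal on Algebraic and Discrete Methods 3 (1982), 532–540.

[16] S. Zakov, D. Tsur and M. Ziv-Ukelson, *Reducing the worst case running times of a family of RNA and CFG problems, using Valiant's approach*, Algorithms for Molecular Biology 6 (2011), article 20.
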